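# THE OPTIMAL ERROR EXPONENT FOR CLUSTERING TWO GAUSSIAN CLASSES WITH FREE COVARIANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $n$ vectors of dimension $p$, with $n$ proportional to $p$, drawn from two centered Gaussian classes of nearly equal sizes. The class covariances are independent, identically distributed, well conditioned and orthogonally invariant. Inner product kernel spectral clustering is known to have no phase transition in this model. We ask how small the error of any clustering method can be. We prove that an error probability $e^{-p\mathcal E+o(p)}$ is achievable in polynomial time, where $\mathcal E$ is the minimum over one scalar of an explicit integral involving the Marchenko–Pastur density of one class. If $\lim n/p\ge2$, or if this density has no gap, we prove that no method does better, even when all labels but one are revealed. The optimal method is kernel spectral clustering followed by a correction that compares the logarithmic energies of the class spectra.

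*Index Terms*— Spectral clustering, error exponent, random matrices, large deviations, spectral shift function.

## I. INTRODUCTION

Kernel spectral clustering can separate high dimensional classes that share a mean and differ only in covariance [2]. Tiomoko Ali, Kammoun and Couillet [1] examined a symmetric instance of this problem: two balanced classes whose covariances are independent, identically distributed and invariant under rotations, with limiting spectral law $\nu$. They found that a suitable inner product kernel always produces an informative eigenvector. For a fixed kernel, the error rate they predict tends to a positive constant, and they propose to minimize it over the kernel.

This leads to the question studied here. *In that model, what is the smallest error achievable by any method, and how does it depend on $\nu$ and on $n/p$?*

Later work on covariance-based clustering concerns how close the covariances may be for kernels to succeed [3, 4, 5], or the Bayes rule for known, relatively rotated covariances [6]. Sharp error exponents are available for separated means in high dimension [7]. They are also available for unequal covariances when the dimension is small enough for the known-parameter exponent to be attained [8]. When $n$ is proportional to $p$, the covariances cannot be estimated consistently. The predictive density of a new sample is then a ratio of two spherical integrals of extensive rank, and the error is governed by its large deviations. To our knowledge, no exact exponent has been obtained in this regime.

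We obtain it without evaluating these integrals. Adding a sample to a class moves the eigenvalues of the sample covariance, and this motion is described by a spectral shift function $\theta$. The function $\theta$ has one large deviation rate when the sample belongs to the class and another when it does not. Both rates are nonlocal functionals of $\theta$, but the nonlocal terms cancel in their sum. The symmetry of the model of [1] makes this sum the relevant quantity, so the variational problem can be solved pointwise. The difference of the two rates gives the optimal classifier.

Several ingredients are borrowed. The large deviations of spectral measures are due to Gamboa and Rouault [9], and the spectral shift representation is classical [10]. The function $\log\sin\pi\theta$ also appears in the variational description of the minor process by Shlyakhtenko and Tao [11]. Our converse uses a theorem of Ledoit and Péché [12]. Refining a spectral initialization is standard in community detection [13], and our classifier is similar in spirit to Gutman's test for finite alphabets [14].

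*Notation:* We write $x_+=\max(x,0)$ and $P=I_n-\frac1n1_n1_n^{\mathsf T}$. The norm $\|\cdot\|$ is Euclidean or operator norm, $|\mu|$ is the mass of a measure $\mu$, and $\mathrm{KL}$ is relative entropy. Measures carry the weak topology. A term with a zero prefactor is zero.

## II. MODEL AND MAIN RESULTS

Given $C_1,C_2$ and labels $y\in\{\pm1\}^n$, the vectors $x_1,\dots,x_n\in\mathbb R^p$ are independent. We have $x_i\sim\mathcal N(0,C_1)$ if $y_i=1$, and $x_i\sim\mathcal N(0,C_2)$ otherwise.

**Assumption 1** (Growth rate). *As $n\to\infty$, $n/(2p)\to\alpha\in(0,\infty)$. The labels lie in $\mathcal Y_n=\{y:|1_n^{\mathsf T}y|\le d_n\}$, where $2\le d_n=o(n)$.*

Thus the classes are asymptotically balanced, but their exact sizes are unknown.

**Assumption 2** (Covariances). *The matrices $C_1,C_2$ are positive definite, independent, identically distributed and orthogonally invariant. There are $\kappa>1$ and a probability measure $\nu$, not a point mass, such that:*

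1) *the spectrum of $C_1$ lies in $[1/\kappa,\kappa]$ with probability tending to one;*
2) *for every $A$ there is $L$ such that $\mathbb P(\|C_1\|>L)\le e^{-Ap}$ for large $p$;*
3) *for every $A$ and every neighborhood of $\nu$, the empirical spectral law of $C_1$ lies outside that neighborhood with probability at most $e^{-Ap}$ for large $p$.*

This covers Haar rotations of a deterministic matrix with spectrum in $[1/\kappa,\kappa]$ and limiting law $\nu$. It also covers Wishart and inverse Wishart matrices with $\delta p$ degrees of freedom, $\delta>1$.

The quantity of interest is
$$\mathcal R_n=\inf_{\hat y}\max_{y\in\mathcal Y_n}\mathbb P_y(\hat y\ne\pm y).$$
The probability is over both the covariances and the samples, and $\hat y$ may depend on the law of $C_1$. The minimax expected fraction of misclassified samples, up to a global sign, lies between $\mathcal R_n/n$ and $\mathcal R_n$. It therefore has the same exponent.

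For $\operatorname{Im}z>0$, let $g(z)$ be the solution with $\operatorname{Im}g>0$ of the Marchenko–Pastur equation
$$zg=-\alpha+\int\frac{tg}{1+tg}\,\nu(dt).\tag{1}$$
It extends continuously to $(0,\infty)$ [15]. The function $\rho=\frac1\pi\operatorname{Im}g$ is the limiting density of the nonzero eigenvalues of $\frac1p\sum_{y_i=1}x_ix_i^{\mathsf T}$. It has mass $\min(1,\alpha)$. Let $[\lambda_-,\lambda_+]$ be the convex hull of its support.

For $u>0$, put $r_u(\lambda)=u+(\alpha-1)/\lambda$ and
$$J(u)=\int_{\{\rho>0\}}\left[\rho\log\frac{\lambda\,(r_u^2+4\pi^2\rho^2)}{4e\alpha u}+\frac{r_u}{\pi}\arctan\frac{2\pi\rho}{r_u}\right]d\lambda+(\alpha-1)_+\log\Big(1-\frac1\alpha\Big).\tag{2}$$
Our exponent is
$$\mathcal E=\mathcal E(\nu,\alpha)=\tfrac12\min_{u>0}J(u).$$

The next assumption is used only in the converse.

**Assumption 3** (No gap when samples are few). *Either $\alpha\ge1$, or $\rho>0$ almost everywhere on $[\lambda_-,\lambda_+]$.*

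By the description of the support in [15], it holds for every $\alpha$ in the Wishart and inverse Wishart examples.

**Theorem 1** (Optimal error exponent). *Let Assumptions 1 and 2 hold. Then $\mathcal E>0$ and $\mathcal R_n\le e^{-p\mathcal E+o(p)}$. If Assumption 3 also holds, then*
$$-\frac1p\log\mathcal R_n\longrightarrow\mathcal E.$$
*In that case, any test between two label vectors of $\mathcal Y_n$ that differ in a single coordinate has total error probability at least $e^{-p\mathcal E+o(p)}$.*

Under Assumption 3, unsupervised clustering thus has the same exponent as supervised classification with $n-1$ labeled samples.

We now describe the method. Let $w$ be a sample divided by $\sqrt p$, and let $W\in\mathbb R^{p\times m}$ contain training samples of one class, scaled in the same way. Let $\lambda_j$ be the eigenvalues of $S=WW^{\mathsf T}$. For $\eta>0$, define
$$F(z)=1+w^{\mathsf T}(S-z)^{-1}w=\frac{\det(S+ww^{\mathsf T}-z)}{\det(S-z)},$$
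$$s_\eta(w;W)=\frac2p\sum_{\lambda_j>0}\log|F(\lambda_j+i\eta)|+\Big|\frac mp-1\Big|\log F(-\eta).\tag{3}$$
The *energy rule* assigns $w$ to the class with the smaller score. The name comes from the fact that (3) is a smoothed first-order increment, upon adding $w$, of
$$\frac1p\sum_{i\ne j}\log|\lambda_i-\lambda_j|+\Big|\frac mp-1\Big|\sum_i\log\lambda_i,$$
with sums over nonzero eigenvalues.

The clustering algorithm has two parameters, $k$ and $\eta$.

1) Form the inner product kernel $K_{ij}=\cos(x_i^{\mathsf T}x_j/\sqrt p)$. Take the signs of an eigenvector for the smallest eigenvalue of $PKP$.
2) List all label vectors within Hamming distance $k$ of this sign vector.
3) Compare each pair of candidates. Train the energy rule on the samples where they agree, and classify the first sample where they differ. The candidate that matches the answer wins.
4) Return the candidate that wins all its comparisons, or an arbitrary one if none does.

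**Theorem 2** (Achievability). *Let Assumptions 1 and 2 hold. There is a constant $k$ with the following property. For every $\varepsilon>0$ there is $\eta>0$ such that the algorithm satisfies*
$$\max_{y\in\mathcal Y_n}\mathbb P_y(\hat y\ne\pm y)\le e^{-p(\mathcal E-\varepsilon)}$$
*for large $n$.*

The algorithm requires $n^{O(k)}$ eigendecompositions. It uses no knowledge of the covariance law beyond the choice of $k$ and $\eta$. Letting $\eta\to0$ slowly enough attains the exponent $\mathcal E$ itself.

## III. SPECIAL CASES

In [1], the spectrum of the kernel matrix is governed by the free convolution $\nu\boxplus\nu$. This measure reappears in the exponent when samples are plentiful.

**Corollary 1.** *As $\alpha\to\infty$, $\mathcal E(\nu,\alpha)$ converges to*
$$\mathcal E_\infty=\frac12\min_{u>0}\int\log\frac{(1+ut)^2}{4ut}\,\nu(dt)=\frac12\int\log\frac t2\,(\nu\boxplus\nu)(dt)-\frac12\int\log t\,\nu(dt).$$

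The last expression is the limiting Bhattacharyya distance per dimension between $\mathcal N(0,C_1)$ and $\mathcal N(0,C_2)$.

*Proof.* By (5) below, $\rho/r_u=O(\alpha^{-1/2})$ uniformly in $u$. Hence
$$J(u)=\int\rho\log\frac{\lambda r_u^2}{4\alpha u}\,d\lambda+O(1/\alpha).$$
The law of $\lambda/(\alpha-1)$ under $\rho$ tends to $\nu$, with supports in a fixed compact subset of $(0,\infty)$. Since $\log\frac{(1+ut)^2}{4ut}$ is 1-Lipschitz in $\log t$, the function $J$ converges uniformly. This gives the first formula.

For $x\ge0$, subordination [17] provides $\omega=\omega(x)>0$ with
$$\int\frac{(\nu\boxplus\nu)(dt)}{t+x}=\int\frac{\nu(dt)}{t+\omega}=\frac1{2\omega-x}.$$
It follows that
$$\int\log(t+x)\,d(\nu\boxplus\nu)=2\int\log(t+\omega)\,d\nu-\log(2\omega-x),$$
since both sides have the same derivative and equal $\log x+o(1)$ at infinity. At $x=0$, the value $u=1/\omega$ is a critical point in the first formula, whose objective is convex in $\log u$. This gives the second formula. ∎

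The following numerical values are illustrations and are not used in the proofs.

The simulations of [1] take Wishart covariances with $2p$ degrees of freedom and $n=3p$. With zero means, quadrature of (2) gives $\mathcal E\approx0.03$, whereas $\mathcal E_\infty\approx0.085$. Not knowing the covariances costs nearly two thirds of the exponent.

Inverse Wishart covariances provide an independent check, because their predictive density is an explicit Student density. Laplace's method applied to the corresponding Bhattacharyya coefficient gives the exponent
$$\tfrac12\big[h(2\delta)-h(\delta)-h(2\delta+2\alpha)+h(\delta+\alpha)\big],\qquad h(x)=x\log x-(x-1)\log(x-1).$$
For $\delta=2$ and $\alpha=1$ this is $0.03461$. In this case, up to scale, $2\pi\rho=\sqrt{(8-\lambda)/\lambda}/(1+\lambda)$. Quadrature of (2) also gives $0.03461$, at $u=6/5$.

## IV. PROOFS

### A. Spectral measures

Where $\rho(\lambda)>0$, the real and imaginary parts of (1) give
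$$\int\frac{t^2|g|^2}{|1+tg|^2}\,\nu(dt)=\alpha,\qquad\lambda=\int\frac{t}{|1+tg|^2}\,\nu(dt).\tag{4}$$
The second identity and the usual bounds on extreme singular values yield
$$\pi\rho(\lambda)\le\sqrt{\kappa/\lambda},\qquad(1-\sqrt\alpha)^2/\kappa\le\lambda_-\le\lambda_+\le\kappa(1+\sqrt\alpha)^2.\tag{5}$$
In particular $\rho\in L^{3/2}$. By M. Riesz's theorem, its Hilbert transform $H(\lambda)=\mathrm{p.v.}\int\frac{\rho(s)}{\lambda-s}ds$ also lies in $L^{3/2}$.

Let $W$ contain $m=\alpha p+o(p)$ scaled samples of one class. The limiting spectral laws of $S=WW^{\mathsf T}$ and of $W^{\mathsf T}W$ are
$$\sigma=(1-\alpha)_+\delta_0+\rho\,d\lambda,\qquad\tilde\sigma=\alpha^{-1}\big((\alpha-1)_+\delta_0+\rho\,d\lambda\big).$$
The Stieltjes transform of $\tilde\sigma$ is $g/\alpha$. All statements below hold for any such sequence $m$, hence uniformly over the class sizes that occur.

With $v_j$ the eigenvectors of $S$, attach to a vector $w$ the measure
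$$\mu(w,W)=\sum_j(v_j^{\mathsf T}w)^2\delta_{\lambda_j}.$$
Let $\mathcal M_L$ be the compact set of measures on $[0,L]$ with mass in $[1/L,L]$.

Suppose that $w$ is a scaled sample of either class. For every $A$ there are $L$ and $\epsilon_p\to0$ such that, outside an event of probability $e^{-Ap}$:

- $\|S\|\le L$ and $\mu(w,W)\in\mathcal M_L$;
- the spectral law of $S$ is within Lévy distance $\epsilon_p$ of $\sigma$.

This follows from Assumption 2, Gaussian norm and small-ball bounds, and concentration of linear spectral statistics at speed $p^2$ [16]. We call this the *regular event*.

For $\mu\in\mathcal M_L$, the exponential representation of [10] reads
$$F(z):=1+\int\frac{\mu(d\lambda)}{\lambda-z}=\exp\int\frac{\theta(\lambda)}{\lambda-z}\,d\lambda.\tag{6}$$
Here $0\le\theta\le1_{[0,2L]}$, $\int\theta=|\mu|$, and $\pi\theta(\lambda)=\arg F(\lambda+i0)$ almost everywhere. Conversely, every compactly supported $\theta:[0,\infty)\to[0,1]$ defines a compactly supported measure through (6).

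The function $zF(z)=z-|\mu|+\int\frac{\lambda\,d\mu}{\lambda-z}$ maps the upper half-plane into itself. Hence there is a probability measure $\tilde\mu$ on $[0,2L]$ with
$$\int\frac{\tilde\mu(d\lambda)}{\lambda-z}=-\frac1{zF(z)}.\tag{7}$$
Both $\theta$ and $\tilde\mu$ are weakly continuous functions of $\mu$.

When $\mu=\mu(w,W)$, these objects have a concrete meaning. First, $\theta=\sum_j1_{[\lambda_j,\lambda_j']}$, where $\lambda_j$ and $\lambda'_j$ are the increasingly ordered eigenvalues of $S$ and $S+ww^{\mathsf T}$. Second, by the Schur complement formula, $\tilde\mu$ is the spectral measure of the last coordinate vector for the Gram matrix $[W,w]^{\mathsf T}[W,w]$.

### B. The two rate functions

The following upper bound is of the type proved in [9].

**Lemma 1.** *Let $B$ be symmetric of size $N$, with spectrum in a fixed compact interval and spectral law tending to $\tau_0$. Let $v$ be uniform on the unit sphere. If $a<\mathrm{KL}(\tau_0\|\tau)$, there is a neighborhood of $\tau$ that contains the spectral measure of $v$ with probability at most $e^{-Na/2}$ for large $N$.*

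*Proof.* The Donsker–Varadhan formula gives a continuous $h>0$ and $\epsilon>0$ with
$$\int\log h\,d\tau_0-\log\int h\,d\tau>a+\epsilon.$$
Polar coordinates in a Gaussian integral give $\mathbb E(v^{\mathsf T}h(B)v)^{-N/2}=\det h(B)^{-1/2}$. Apply Markov's inequality to the event $v^{\mathsf T}h(B)v<e^\epsilon\int h\,d\tau$. ∎

We use Lemma 1 in two ways, always on the regular event.

If $w$ is independent of $W$, the rotation invariance of $S$ makes $\mu/|\mu|$ the spectral measure of a uniform vector, independently of $w$. At speed $p/2$, the rate is
$$I_{\rm out}(\mu)=\mathrm{KL}\big(\sigma\,\big\|\,\mu/|\mu|\big).$$
If $w$ belongs to the class of $W$, the law of $[W,w]$ is invariant under right rotations. Lemma 1 then applies to $\tilde\mu$, with rate
$$I_{\rm in}(\mu)=\alpha\,\mathrm{KL}(\tilde\sigma\|\tilde\mu).$$
In the second case $\tilde\mu\to\tilde\sigma$ in probability. Hence $\mu$ tends to the measure $\mu^\circ$ with $F^\circ=-\alpha/(zg)$, and $I_{\rm in}(\mu^\circ)=0$. We write $\theta^\circ$ for its shift function.

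Define
$$Q(\mu)=-\int\rho\log\sin\pi\theta\,d\lambda\in[0,\infty],\qquad\Lambda(\mu)=\int\theta H\,d\lambda,$$
$$b_\eta(\mu)=(\alpha-1)\log F(-\eta)-(1-\alpha)_+\log\eta.$$
As $\eta\downarrow0$, we have $\eta F(-\eta)\downarrow\mu(\{0\})$ and $1/F(-\eta)\downarrow\tilde\mu(\{0\})$. Thus $b_\eta$ increases to a limit $b\in(-\infty,\infty]$.

**Lemma 2.** *For $\mu\in\mathcal M_L$,*
$$I_{\rm out}=Q-\Lambda+\log|\mu|+1_{\alpha<1}\,b+c_{\rm out},\qquad I_{\rm in}=Q+\Lambda+1_{\alpha>1}\,b+c_{\rm in},\tag{8}$$
*where*
$$c_{\rm out}=\int\rho\log(\pi\rho)+(1-\alpha)_+\log(1-\alpha),$$
$$c_{\rm in}=\int\rho\log(\pi\lambda\rho)+(\alpha-1)_+\log(\alpha-1)-\alpha\log\alpha.$$
*Moreover, $\int\rho(\lambda)\log|F(\lambda+i\eta)|\,d\lambda\to\Lambda(\mu)$ as $\eta\downarrow0$, uniformly on $\mathcal M_L$.*

*Proof.* By (6),
$$\int\rho(\lambda)\log|F(\lambda+i\eta)|\,d\lambda=\int\theta(s)\operatorname{Re}\int\frac{\rho(\lambda)\,d\lambda}{s-\lambda-i\eta}\,ds.$$
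The real part on the right tends to $H$ in $L^{3/2}$, which proves the last assertion. Also $\log|F(\cdot+i\eta)|$ tends to its boundary value in $L^3$. Therefore $\int\rho\log|F|=\Lambda$.

By (6) and (7), the absolutely continuous parts of $\mu$ and $\tilde\mu$ have densities
$$\frac{|F|\sin\pi\theta}{\pi}\qquad\text{and}\qquad\frac{\sin\pi\theta}{\pi\lambda|F|}.$$
The two relative entropies involve only these densities and the atoms at zero. Substitution gives (8). ∎

### C. The variational problem

The nonlocal term $\Lambda$ cancels in $\Sigma=I_{\rm in}+I_{\rm out}$. Write $\phi(x)=x-1-\log x\ge0$.

**Lemma 3.** *The function $J$ has a minimizer $u_*$. Let $\mu^*$ have shift function*
$$\theta^*=\tfrac1\pi\arg(r_{u_*}+2\pi i\rho).$$
*Then $u_*|\mu^*|=1$, and $\Sigma(\mu)\ge\Sigma(\mu^*)=2\mathcal E>0$ for every $L$ and every $\mu\in\mathcal M_L$.*

*Proof.* For $\alpha\ge1$, (6) gives $b=(\alpha-1)\int\theta/\lambda$. For $\alpha<1$ and any $\lambda_0>0$, it gives
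$$b=(\alpha-1)\Big[\log\lambda_0+\int\frac{\theta-1_{[0,\lambda_0]}}{\lambda}\,d\lambda\Big].$$
In the latter case take $\lambda_0=(1-\alpha)/u$, the zero of $r_u$. In both cases, (8) becomes
$$\begin{aligned}\Sigma(\mu)+\phi(u|\mu|)={}&\int_0^\infty\big[r_u(\theta-1_{r_u<0})-2\rho\log\sin\pi\theta\big]\,d\lambda\\&+\int\rho\log\frac{\pi^2\lambda\rho^2}{e\alpha u}\,d\lambda+(\alpha-1)_+\log\Big(1-\frac1\alpha\Big).\end{aligned}\tag{9}$$
The first integrand is convex in $\theta\in[0,1]$. Its minimizer is $\frac1\pi\arg(r_u+2\pi i\rho)$, including where $\rho=0$. At this minimizer the right side equals $J(u)$. Choosing $u=1/|\mu|$ gives
$$\Sigma(\mu)\ge J(1/|\mu|).\tag{10}$$

By (2) and (5), $J$ is continuous and tends to infinity at $0$ and at $\infty$. So $u_*$ exists. By (9) and (10),
$$J(u_*)\le\Sigma(\mu^*)=J(u_*)-\phi(u_*|\mu^*|).$$
This forces $u_*|\mu^*|=1$ and $\Sigma(\mu^*)=2\mathcal E$.

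If $\mathcal E=0$, both rates vanish at $\mu^*$. Then $\mu^*=\mu^\circ$ and $\mu^\circ=|\mu^\circ|\sigma$. Put $\nu_j=\int t^jd\nu$. For a sample of the class, $\|w\|^2\to\nu_1$ and $w^{\mathsf T}Sw\to\alpha\nu_2$, while $\sigma$ has mean $\alpha\nu_1$. We would get $\nu_2=\nu_1^2$, which is excluded because $\nu$ is not a point mass. ∎

The next lemma says that the minimizer needs no isolated eigenvalue. It is the only place where Assumption 3 enters.

**Lemma 4.** *Under Assumption 3, $\theta^*=\theta^\circ$ almost everywhere on $\{\rho=0\}$, and $\operatorname{supp}\mu^*\subset\operatorname{supp}\sigma$.*

*Proof.* Write $u=u_*$.

First let $\alpha\ge1$, and take $\lambda>0$ with $\rho(\lambda)=0$. Since $r_u>0$, we have $\theta^*(\lambda)=0$. The real number $g(\lambda)$ is negative, for otherwise the two sides of (1) would have incompatible signs. Hence $F^\circ(\lambda)>0$ and $\theta^\circ(\lambda)=0$.

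Now let $\alpha<1$. Then $g>0$ on $(0,\lambda_-]$ and $g<0$ on $(\lambda_+,\infty)$. So $\theta^\circ$ equals $1$ on the first interval and $0$ on the second. We must show that $\lambda_0=(1-\alpha)/u$ lies in $[\lambda_-,\lambda_+]$.

If $\lambda_0>\lambda_+$, then $u\int\theta^*\le u\lambda_0<1$, contrary to Lemma 3.

Suppose that $\lambda_0<\lambda_-$, and let $g_-=g(\lambda_-)>0$. By continuity, the first identity in (4) holds at $g_-$. Since $|1+tg|\le1+t|g|$ and $x\mapsto tx/(1+tx)$ is increasing, (4) implies $|g|\le g_-$ wherever $\rho>0$. Equation (1) gives $\lambda_-g_-<1-\alpha$. Therefore $\pi\rho<u$. On the support of $\rho$ we also have $0<r_u<u$. Using $\arctan2x\ge x$ on $[0,1]$, we find
$$u\int\theta^*=1-\alpha+\frac u\pi\int_{\lambda_-}^{\lambda_+}\arctan\frac{2\pi\rho}{r_u}\,d\lambda>1-\alpha+\int\rho=1.$$
This again contradicts Lemma 3.

In both cases, $\theta^*$ is locally constant, equal to $0$ or $1$, outside $\operatorname{supp}\sigma$. By (6), the corresponding $F$ is real and analytic there, so $\mu^*$ puts no mass there. ∎

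### D. Proof of Theorem 2

Fix $A>\mathcal E$ and a corresponding $L$.

*Step 1: the energy rule with correct training labels.* Suppose that $w$ belongs to class 1, and put $\mu_a=\mu(w,W_a)$ for $a=1,2$. By (6), for fixed $\eta$ the functions $\log|F(\cdot+i\eta)|$ are uniformly bounded and uniformly Lipschitz. On the regular event, the score therefore differs by $o(1)$ from the continuous functional
$$\bar s_\eta(\mu)=2\int\rho(\lambda)\log|F(\lambda+i\eta)|\,d\lambda+|\alpha-1|\log F(-\eta).$$
An error places $(\mu_1,\mu_2)$ within $o(1)$ of the compact set
$$\mathcal D=\{(\mu_1,\mu_2)\in\mathcal M_L^2:\ |\mu_1|=|\mu_2|,\ \bar s_\eta(\mu_2)\le\bar s_\eta(\mu_1)\}.$$

Put
$$\Sigma_\eta=2Q+\log|\mu|+b_\eta+c_{\rm in}+c_{\rm out},\qquad D_\eta=2\Lambda+|\alpha-1|\log F(-\eta).$$
Since $b\ge b_\eta$, (8) shows that, whenever $|\mu_1|=|\mu_2|$,
$$I_{\rm in}(\mu_1)+I_{\rm out}(\mu_2)\ge\frac{\Sigma_\eta(\mu_1)+\Sigma_\eta(\mu_2)}2+\frac{D_\eta(\mu_1)-D_\eta(\mu_2)}2.$$
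By Lemma 2, $D_\eta-\bar s_\eta\to0$ uniformly as $\eta\downarrow0$.

The functional $Q$ is convex and lower semicontinuous in $\theta$, hence weakly lower semicontinuous. Thus the $\Sigma_\eta$ are lower semicontinuous and increase to $\Sigma$ on the compact set $\mathcal M_L$. Their minima converge to that of $\Sigma$, which is at least $2\mathcal E$. For small $\eta$, we conclude that
$$I_{\rm in}(\mu_1)+I_{\rm out}(\mu_2)>2\mathcal E-\varepsilon\qquad\text{on }\mathcal D.$$

The measure $\mu_2/|\mu_2|$, together with the spectrum of $W_2W_2^{\mathsf T}$, is independent of $(W_1,w)$. So the two bounds from Lemma 1 multiply. Covering $\mathcal D$ by finitely many neighborhoods, we find that the energy rule errs with probability $O(e^{-p(\mathcal E-\varepsilon/2)})$.

*Step 2: the spectral initialization.* Condition on the eigenvalue matrices $T_1,T_2$ of the covariances. Outside probability $O(e^{-Ap})$, they have bounded norms and spectral laws tending to $\nu$. The samples of class $a$ form a matrix $O_aT_a^{1/2}Z_a$, with $O_a$ Haar on $SO(p)$ and $Z_a$ standard Gaussian.

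Cap the singular values of $Z_a$ at $L_1\sqrt p$, and let $\bar K$ be the resulting kernel matrix. For $L_1$ large, $\bar K=K$ outside probability $e^{-Ap}$. Capping is the projection onto a convex set, so it is 1-Lipschitz in Frobenius norm. Consequently $(\sqrt p\,O_a,Z_a)_{a=1,2}\mapsto\bar K$ is Lipschitz in Frobenius norm, with a constant independent of $p$.

By concentration for Haar and Gaussian measures [16], $v^{\mathsf T}(\bar K-\mathbb E\bar K)v$ is sub-Gaussian with a bounded constant for each unit vector $v$. A union bound over a $1/4$-net gives a constant $L_2$ such that
$$\|K-\mathbb EK\|\le L_2\sqrt n$$
outside probability $O(e^{-Ap})$.

Off the diagonal, $\mathbb EK$ is constant on class blocks. If $x_i$ is in class $a$ and $j\ne i$, then $\mathbb EK_{ij}=\mathbb E\exp(-x_j^{\mathsf T}C_ax_j/2p)$. This tends to $e^{-\nu_2/2}$ within a class and to $e^{-\nu_1^2/2}$ across classes. Hence, in operator norm,
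$$P(\mathbb EK)P=-\beta_n(Py)(Py)^{\mathsf T}+O(1),\qquad\beta_n\to\tfrac12\big(e^{-\nu_1^2/2}-e^{-\nu_2/2}\big)>0.$$
By the Davis–Kahan theorem, the computed unit eigenvector is within $O(n^{-1/2})$ of $\pm Py/\|Py\|$. The entries of $Py/\|Py\|$ are $(1+o(1))y_i/\sqrt n$. Thus at most a constant number $k$ of signs are wrong.

*Step 3: the comparisons.* Outside probability $O(e^{-Ap})$, the list contains $y$ or $-y$. There are at most $2(n+1)^{2k}$ possible comparisons between $\pm y$ and a vector within distance $2k$ of it. Each uses a deterministic, correctly labeled training set with $\alpha p+o(p)$ samples per class. By Step 1 and a union bound, the true labeling is in the list and wins all its comparisons, outside probability $e^{-p(\mathcal E-\varepsilon)}$. No other candidate can then win all of its own. ∎

### E. Proof of Theorem 1

Positivity and the upper bound follow from Lemma 3 and Theorem 2. Since $d_n\ge2$, the set $\mathcal Y_n$ contains two vectors that differ in one coordinate. It therefore suffices to prove the assertion on tests.

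*Step 1: reduction.* Extra labeled samples can only help a test, so we give both classes the same number $m=\alpha p+o(p)$ of training samples. We also condition both covariances to have spectrum in $[1/\kappa,\kappa]$. This event has probability tending to one, and the conditioning preserves Assumption 2.

Let $u=u_*$. Under $\mathbb P_{\rm in}$, let $w$ belong to the class of $W$. Under $\mathbb P_{\rm out}$, let $w\sim\mathcal N(0,I_p/(up))$ be independent of the training data. Put $\ell(w,W)=d\mathbb P_{\rm in}/d\mathbb P_{\rm out}$.

The smallest total error of a test is $\mathbb E_{\rm out}\min\{\ell(w,W_1),\ell(w,W_2)\}$. Given $w$, the two likelihood ratios are independent and identically distributed. By Jensen's inequality, for every real $a$,
$$\text{total error}\ \ge\ e^{pa/2}\,\mathbb P_{\rm out}\big(\ell\ge e^{pa/2}\big)^2.\tag{11}$$

Define $I_u(\mu)=I_{\rm out}(\mu)+\phi(u|\mu|)$. By Lemma 1 and the chi-square bound for $\|w\|^2$, this is an upper large deviation rate for $\mu(w,W)$ under $\mathbb P_{\rm out}$, on the regular event. By Lemma 3,
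$$I_u(\mu^*)+I_{\rm in}(\mu^*)=2\mathcal E.\tag{12}$$

Take $L$ large enough that $\mu^*$ and $\mu^\circ$ are supported in $[0,L)$ and have masses in $(1/L,L)$. The value $b(\mu^\circ)$ is finite: for $\alpha<1$ we have $\mu^\circ(\{0\})=\alpha/g(0)>0$, and for $\alpha>1$ the measure $\tilde\sigma$ has an atom at zero. Thus all terms in (8) are finite at both $\mu^*$ and $\mu^\circ$. Subtracting gives
$$I_u(\mu^*)-I_{\rm in}(\mu^*)=I_u(\mu^\circ)-\int(\xi-u)(\theta^*-\theta^\circ)\,d\lambda,\tag{13}$$
where
$$\xi(\lambda)=\frac{|\alpha-1|}\lambda+2H(\lambda)=\frac{1-\alpha}\lambda-2\operatorname{Re}g(\lambda).$$

*Step 2: the likelihood ratio at a typical sample.* Fix $\varepsilon>0$, and let $w^\circ$ be a further sample of the class of $W$. For a small neighborhood $\mathcal U$ of $\mu^\circ$, working on the regular event,
$$\mathbb P_{\rm in}\big(\mu\in\mathcal U,\ \ell\le e^{p(I_u(\mu^\circ)-\varepsilon)/2}\big)\le e^{p(I_u(\mu^\circ)-\varepsilon)/2}\,\mathbb P_{\rm out}(\mu\in\mathcal U)\longrightarrow0.$$
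Since $\mu(w^\circ,W)\to\mu^\circ$, with probability tending to one we have
$$\tfrac2p\log\ell(w^\circ,W)\ge I_u(\mu^\circ)-\varepsilon.\tag{14}$$

*Step 3: convexity.* By orthogonal invariance, the joint density of $m+1$ scaled samples of one class depends only on the eigenvalues $\lambda\in\mathbb R^p$ of the sum of their outer products. Up to a constant, it is $e^{p\Psi(\lambda)/2}$, where
$$\Psi(\lambda)=\frac2p\log\mathbb E\Big[(\det C)^{-(m+1)/2}\exp\Big(-\frac p2\sum_i\lambda_i(C^{-1})_{ii}\Big)\Big].$$
This function is convex and symmetric.

Let $(\lambda_i^\circ,v_i^\circ)$ be the increasingly ordered eigenpairs of $S^\circ=S+w^\circ w^{\circ\mathsf T}$. Then
$$\xi_i:=-\partial_i\Psi(\lambda^\circ)=\mathbb E\big[v_i^{\circ\mathsf T}C^{-1}v_i^\circ\mid W,w^\circ\big]\in[1/\kappa,\kappa].$$
Symmetry and convexity imply $\xi_1\ge\dots\ge\xi_p$.

Define the nonincreasing step function $\hat\xi$ to equal $\xi_i$ on $[\lambda_i,\lambda_{i+1})$, with $\lambda_{p+1}=\infty$, and to equal $\xi_1$ below $\lambda_1$. For any $w$, interlacing places both $\lambda_i'$ and $\lambda_i^\circ$ in $[\lambda_i,\lambda_{i+1}]$. The tangent inequality
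$$\Psi(\lambda')-\Psi(\lambda^\circ)\ge-\sum_i\xi_i(\lambda_i'-\lambda_i^\circ)$$
therefore gives
$$\frac2p\log\frac{\ell(w,W)}{\ell(w^\circ,W)}\ge-\int(\hat\xi-u)(\theta_w-\theta_{w^\circ})\,d\lambda.\tag{15}$$
Here $\theta_w$ is the shift function of $\mu(w,W)$, and we used $\int\theta_w=\|w\|^2$.

*Step 4: the limit of $\hat\xi$.* In our normalization, Theorem 1.2 of [12] states that, for $\operatorname{Im}z>0$,
$$\frac1p\operatorname{tr}C^{-1}(S^\circ-z)^{-1}\longrightarrow-\frac1z\int\frac{\nu(dt)}{t(1+tg)}.$$
By (1), this limit equals
$$-\frac1z\int\frac{\nu(dt)}t+\frac{1-\alpha}z\,g-g^2.$$
The normalized trace is bounded, so convergence in probability survives conditional expectation given $(W,w^\circ)$. Stieltjes inversion then shows that $\frac1p\sum_i\xi_i\delta_{\lambda_i^\circ}$ tends to $\xi\rho\,d\lambda$ on $(0,\infty)$.

Let $\rho(s)>0$. By monotonicity, $\hat\xi(s)$ lies between the averages of the $\xi_i$ over short intervals on the two sides of $s$. Since $\xi$ is continuous, $\hat\xi(s)\to\xi(s)$ in probability. Lemma 4 now yields
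$$\int\hat\xi\,(\theta^*-\theta^\circ)\longrightarrow\int\xi\,(\theta^*-\theta^\circ)\qquad\text{in probability}.$$

The nonincreasing functions from $[0,2L]$ to $[1/\kappa,\kappa]$ form a compact subset of $L^1$. Weak convergence of shift functions is therefore uniform against them. Combining this with (13), (14) and (15), we obtain a neighborhood $\mathcal U^*$ of $\mu^*$ such that, with probability tending to one,
$$\tfrac2p\log\ell(w,W)\ge I_u(\mu^*)-I_{\rm in}(\mu^*)-2\varepsilon\quad\text{for all }w\text{ with }\mu(w,W)\in\mathcal U^*.\tag{16}$$
The event (16) depends on $W$ alone.

*Step 5: the probability of $\mathcal U^*$.* Write $\mu^*=f_0\sigma+\mu_s$, with $\mu_s$ singular to $\sigma$. By Lemma 4, $\mu_s$ is a weak limit of measures $f_1\sigma$ of the same mass. Approximate $f_0+f_1+\delta$ in $L^1(\sigma)$ by continuous functions bounded below by a small $\delta>0$. This produces a bounded continuous $f\ge\delta$ such that $f\sigma$ is interior to $\mathcal U^*$ and
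$$\int\phi(uf)\,d\sigma<I_u(\mu^*)+\varepsilon.$$

Keep the law of $W$, and draw $w\sim\mathcal N(0,f(S)/p)$. Under this law, $\mu(w,W)\to f\sigma$ in probability. Moreover, $2/p$ times its log likelihood ratio against $\mathbb P_{\rm out}$ tends to $\int\phi(uf)\,d\sigma$. Changing measure gives, for large $p$,
$$\mathbb P_{\rm out}\big(\mu(w,W)\in\mathcal U^*\text{ and (16) holds}\big)\ge e^{-p(I_u(\mu^*)+\varepsilon)/2}.$$

Apply (11) with $a=I_u(\mu^*)-I_{\rm in}(\mu^*)-2\varepsilon$. By (12), the total error is at least $e^{-p(\mathcal E+2\varepsilon)}$. Since $\varepsilon$ is arbitrary, the proof is complete. ∎

## V. CONCLUDING REMARKS

In the centered free covariance model of [1], the best clustering error is exponentially small in the dimension at every sampling ratio. Under Assumption 3, its exact exponent is given by (2), and all the dependence on the covariances passes through the observable density $\rho$.

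Two cases remain open. When $\alpha<1$ and the spectrum has a gap, $\mathcal E$ is achievable, but we have not proved it optimal. The minimizer of (9) may then call for an eigenvalue inside the gap, whose cost our rate functions ignore. When the classes have different proportions or different spectral laws, the term $\Lambda$ need not cancel, and the pointwise solution used here no longer applies.
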